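\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\TT}{\mathbb T}
\newcommand{\II}{\mathbb I}
\newcommand{\eps}{\varepsilon}

\title{A short proof of adaptive posterior contraction for empirical Bayesian drift estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van Waaij (2019) showed that a Gaussian series prior on the periodic drift of a diffusion gives optimal contraction rates when its scaling, its smoothness, or both are selected by marginal maximum likelihood. We give a short proof of this theorem, based on a bound for one fractional moment of a Gaussian integral. The proof does not locate the estimated hyper-parameter, and it uses no tests, sieves, entropy bounds or small ball estimates.

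Continuous and discrete sets of hyper-parameters are treated together. The smoothness of the prior need only be bounded away from zero, instead of from one half.
\end{abstract}

\subsubsection*{Summary}

A solution of \(dX_t=\theta_0(X_t)dt+dW_t\) is observed up to time \(T\), and the drift is given the prior \(s\sum_{k\le T}k^{-\alpha-1/2}Z_k\phi_k\) with data-driven \((\alpha,s)\). We multiply the likelihood ratio by a factor that grows exponentially in the squared distance to \(\theta_0\), and integrate over the prior. Raising this Gaussian integral to a power slightly below one turns it, up to a determinant, into a mixture of exponential supermartingales. It follows that this power has bounded expectation on an event of high probability, whatever the hyper-parameter. A union bound then controls the numerator of the posterior for all hyper-parameters at once. For the denominator, one good hyper-parameter suffices.

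\section{Introduction}

Let \(X\) be a weak solution of
\begin{equation}\label{eq:sde}
dX_t=\theta_0(X_t)\,dt+dW_t,\qquad t\ge0,
\end{equation}
of which we see the part \(X^T=(X_t:0\le t\le T)\). Here \(W\) is a Brownian motion, and \(\theta_0\) belongs to the space \(\mathring L^2(\TT)\) of one-periodic functions that are square integrable on \([0,1]\) and have integral zero there. The norm of \(L^2[0,1]\) is written \(\|\cdot\|_2\).

Gaussian priors for this model were proposed in \cite{PPRS} and shown to be consistent in \cite{PSZ}. Optimal rates, and adaptation by means of hyperpriors, were obtained in \cite{WZ}. Van Waaij \cite{W} proved that the marginal maximum likelihood estimator (MMLE) of the hyper-parameters also leads to adaptation. That theorem is our subject.

The proof in \cite{W}, which is the only one we know, follows \cite{DRRS} and \cite{RS}. It attaches an implicit rate to each hyper-parameter, shows that the MMLE falls in the set where this rate is nearly minimal, and proves contraction uniformly over that set. This takes two-sided small ball estimates, sieves and their entropy, the tests of \cite{MVZ}, and a moment bound for suprema of likelihood ratios. The scheme of \cite{RS} also underlies recent work on other models \cite{GS}. Zhang and Gao \cite{ZG} avoid locating the MMLE, but keep the testing and prior mass conditions. Ohn et al.\ \cite{OFJL} work with exponential moments and an entropy condition on the family of priors; their assumptions allow tempered likelihoods and exclude the ordinary one. In the white noise model, where the marginal likelihood factorises over the coordinates, the MMLE is analysed explicitly in \cite{SVZ} and \cite{KSVZ}.

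We replace both the localisation and the testing argument by one inequality, Theorem~\ref{thm:moment}. Several of the ideas involved are old. Fractional moments of integrated likelihood ratios serve as a substitute for tests in \cite{Walker}, \cite{WLP} and \cite{Xing}, where the power is taken inside the integral by covering the model with small sets. Our observation is that for a conjugate Gaussian prior an exact identity does this, and that the resulting determinants compensate each other uniformly in the hyper-parameter. Integrating an exponential supermartingale against a Gaussian measure is the method of mixtures; see \cite{PKL} and \cite{APS}. Bounding the denominator of the empirical posterior through one fixed hyper-parameter is standard, see \cite{PRS}, \cite{RS} and \cite{W}. Like \cite{W}, we use a grid of hyper-parameters and the equivalence of the random Hellinger distance with the \(L^2\)-distance.

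Apart from textbook stochastic calculus, the only result we import is the law of large numbers for Brownian local time on the circle. It is stated in Section~\ref{sec:equivalence}.

\section{The empirical posterior and its rate of contraction}

Let \(\phi_{2k-1}(x)=\sqrt2\sin(2\pi kx)\) and \(\phi_{2k}(x)=\sqrt2\cos(2\pi kx)\), \(k\in\NN\). Let \(T>1\) and \(n=\lfloor T\rfloor\). For \(\lambda=(\alpha,s)\in(0,\infty)^2\), the prior \(\Pi_\lambda\) is the law of
\[
\sum_{k=1}^n\sigma_kZ_k\phi_k,\qquad \sigma_k=s\,k^{-\alpha-1/2},
\]
with independent standard normal \(Z_k\). The likelihood and the posterior are
\[
p^\theta=\exp\Big\{\int_0^T\theta(X_t)\,dX_t-\frac12\int_0^T\theta(X_t)^2dt\Big\},
\qquad
\Pi_\lambda(U\mid X^T)=\frac{\int_Up^\theta\,d\Pi_\lambda(\theta)}{\int p^\theta\,d\Pi_\lambda(\theta)}.
\]
Given a set \(\Lambda\) of hyper-parameters, let \(\hat\lambda\in\Lambda\) be any estimator with
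\begin{equation}\label{eq:mmle}
\int p^\theta\,d\Pi_{\hat\lambda}(\theta)\ge\frac12\sup_{\lambda\in\Lambda}\int p^\theta\,d\Pi_\lambda(\theta).
\end{equation}
Substituting \(\hat\lambda\) for \(\lambda\) in the posterior gives the empirical posterior.

Fix \(a>0\). The continuous and the discrete ranges of the hyper-parameters are
\begin{align*}
A&=\big[a,\sqrt{\log T}\big], & A'&=A\cap(\log T)^{-1}\NN,\\
S(\alpha)&=\big[T^{-\frac1{4+4\alpha}},T^\alpha\big], & S'(\alpha)&=S(\alpha)\cap T^{-\frac1{4+4\alpha}}\NN.
\end{align*}
Probabilities and expectations always refer to \eqref{eq:sde}.

\begin{theorem}\label{thm:main}
Let \(\beta>0\), and let \(\theta_0=\sum_k\theta_{0,k}\phi_k\) satisfy \(\sum_kk^{2\beta}\theta_{0,k}^2\le R^2<\infty\). Suppose that one of the following holds:
\begin{enumerate}
\item \(\Lambda=\{\alpha\}\times S(\alpha)\) for a fixed \(\alpha>0\), and \(\beta\le\alpha+1/2\);
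\item \(\Lambda=A\times\{s\}\) for a fixed \(s>0\), and \(\beta\ge a\);
\item \(\Lambda=\{(\alpha,s):\alpha\in A,\ s\in S(\alpha)\}\).
\end{enumerate}
Then there is a constant \(G\) such that, as \(T\to\infty\),
\[
\Pi_{\hat\lambda}\big(\|\theta-\theta_0\|_2>G\,T^{-\frac\beta{1+2\beta}}\mid X^T\big)\to0\quad\text{in probability}.
\]
In each case the conclusion remains true with \(A'\) and \(S'(\alpha)\) in place of \(A\) and \(S(\alpha)\).
\end{theorem}

Theorem 1 of \cite{W}, including its three discrete versions, is the special case with \(\alpha>1/2\) in case 1 and \(a=1/2+\delta\) in cases 2 and 3. In case 1 we put \(a=\alpha\), so that \(\alpha\ge a\) on \(\Lambda\) in all cases.

\section{The proof of Theorem \ref{thm:main}}\label{sec:proof}

Put \(\eps_T=T^{-\beta/(1+2\beta)}\) and \(J=T\eps_T^2=T^{1/(1+2\beta)}\). For \(f\in\mathring L^2(\TT)\) write
\[
M(f)=\int_0^Tf(X_t)\,dW_t,\qquad h(f)^2=\int_0^Tf(X_t)^2\,dt.
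\]
By \eqref{eq:sde}, the likelihood ratio is
\[
\bar p^\theta:=p^\theta/p^{\theta_0}=\exp\big\{M(\theta-\theta_0)-\tfrac12h(\theta-\theta_0)^2\big\}.
\]
We need two facts about the diffusion. First, a positive local martingale is a supermartingale, so
\begin{equation}\label{eq:super}
\E\exp\big\{M(f)-\tfrac12h(f)^2\big\}\le1.
\end{equation}
The second is the following known equivalence, which we prove in Section~\ref{sec:equivalence}.

\begin{lemma}\label{lem:E}
There are a constant \(C\ge1\) and events \(E=E_T\) with \(\PP(E)\to1\) on which
\[
C^{-1}T\|f\|_2^2\le h(f)^2\le CT\|f\|_2^2\qquad\text{for all }f\in\mathring L^2(\TT).
\]
\end{lemma}

For a small \(\eta>0\), consider the marginal likelihood ratio and a weighted version of it,
\[
m_\lambda=\int\bar p^\theta\,d\Pi_\lambda(\theta),\qquad
N_\lambda=\int\bar p^\theta\,e^{\frac\eta2h(\theta-\theta_0)^2}d\Pi_\lambda(\theta).
\]
The next two statements are proved in Sections~\ref{sec:moment} and~\ref{sec:lower}.

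\begin{theorem}\label{thm:moment}
There are \(\eta\in(0,1/4]\) and \(K<\infty\), depending only on \(a\) and \(C\), such that
\[
\E\big[N_\lambda^{1-2\eta}\,\II_E\big]\le K\qquad\text{for all }T>1,\ \alpha\ge a\text{ and }s>0.
\]
\end{theorem}

\begin{lemma}\label{lem:lower}
Under the assumptions of Theorem~\ref{thm:main} there are a constant \(B>0\) and, for every large \(T\), a non-random \(\lambda_*\in\Lambda\) such that \(\PP(E\cap\{m_{\lambda_*}<e^{-BJ}\})\le e^{-J}\).
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For large \(T\), every \(\lambda\in\Lambda\) has \(a\le\alpha\le T\) and \(|\log s|\le T\). Round \(\alpha\) down to \(a+T^{-2}\mathbb Z\) and \(\log s\) up to \(T^{-2}\mathbb Z\). The resulting hyper-parameter \(\lambda'\), which need not lie in \(\Lambda\), takes at most \(8T^6\) values. Its standard deviations \(\sigma_k'\) satisfy
\[
0\le\log(\sigma_k'/\sigma_k)\le(1+\log k)/T^2\le1/T,\qquad k\le n.
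\]
Comparing the normal densities gives \(d\Pi_\lambda/d\Pi_{\lambda'}\le\prod_{k\le n}\sigma_k'/\sigma_k\le e\), and hence \(N_\lambda\le eN_{\lambda'}\). By Theorem~\ref{thm:moment} and Markov's inequality, \(\PP(E\cap\{N_{\lambda'}>e^J\})\le Ke^{-J/2}\) for each \(\lambda'\).

Combine this with Lemma~\ref{lem:lower} and \eqref{eq:mmle}. Outside a set of probability at most \(\PP(E^c)+8KT^6e^{-J/2}+e^{-J}\), which tends to zero, the event \(E\) occurs and
\[
\sup_{\lambda\in\Lambda}N_\lambda\le e^{1+J},\qquad m_{\hat\lambda}\ge\tfrac12m_{\lambda_*}\ge\tfrac12e^{-BJ}.
\]
Take \(G^2=2C(B+2)/\eta\). On \(E\), the inequality \(\|\theta-\theta_0\|_2>G\eps_T\) implies \(\frac\eta2h(\theta-\theta_0)^2\ge(B+2)J\). So outside the exceptional set
\[
\Pi_{\hat\lambda}\big(\|\theta-\theta_0\|_2>G\eps_T\mid X^T\big)\le e^{-(B+2)J}\,\frac{N_{\hat\lambda}}{m_{\hat\lambda}}\le2e^{1-J}\to0.\qedhere
\]
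\end{proof}

\section{The marginal likelihood as a Gaussian integral}

Identify \(\sum_{k\le n}\theta_k\phi_k\) with its coefficient vector, so that \(\Pi_\lambda\) is the centred normal distribution on \(\RR^n\) with covariance \(\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)\). If \(q\) is a concave quadratic polynomial on \(\RR^n\) with Hessian \(-H\), then completing the square gives
\begin{equation}\label{eq:gauss}
\int e^{q}\,d\Pi_\lambda=\Delta^{-1/2}\exp\Big\{\max_{\theta\in\RR^n}\big[q(\theta)-\tfrac12\theta^\top\Sigma^{-1}\theta\big]\Big\},
\qquad\Delta=\det\big(I+\Sigma^{1/2}H\Sigma^{1/2}\big).
\end{equation}
The determinant is increasing in \(H\), for the usual order of symmetric matrices. For \(H=tTI\) its logarithm is
\[
D(t)=\sum_{k=1}^n\log\big(1+tT\sigma_k^2\big).
\]

Both \(m_\lambda\) and \(N_\lambda\) have the form \eqref{eq:gauss}, since \(M(\theta-\theta_0)=\sum_{k\le n}\theta_kM(\phi_k)-M(\theta_0)\) is affine in \(\theta\). The matrices \(H\) are \(\Gamma\) and \((1-\eta)\Gamma\), respectively, where \(\theta^\top\Gamma\theta=h(\theta)^2\). On \(E\) we have \(\Gamma\le CTI\), so for both integrals
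\begin{equation}\label{eq:det}
\Delta\le e^{D(C)}\quad\text{on }E.
\end{equation}

\section{The proof of Theorem \ref{thm:moment}}\label{sec:moment}

\begin{proof}
Choose a positive integer \(\ell\) with \(\ell^{2a}\ge4C^2\), and put
\[
r=\ell^{1+2a},\qquad\eta=C^2/r\le\frac1{4\ell},\qquad\gamma=1-2\eta.
\]
With \(f=\theta-\theta_0\), we have \(N_\lambda=\int e^q\,d\Pi_\lambda\) for \(q(\theta)=M(f)-\frac{1-\eta}2h(f)^2\).

In \eqref{eq:gauss}, replace \(q\) by \(\gamma q\) and \(\Sigma\) by \(\Sigma/\gamma\). This leaves \(\Delta\) unchanged and multiplies the maximum by \(\gamma\). Hence, with \(\tilde\Pi=\Pi_{(\alpha,s/\sqrt\gamma)}\),
\begin{equation}\label{eq:power}
N_\lambda^\gamma=\Delta^{(1-\gamma)/2}\int e^{\gamma q}\,d\tilde\Pi
=\Delta^\eta\int e^{M(\gamma f)-\frac12h(\gamma f)^2}\,e^{-\frac{\gamma\eta}2h(f)^2}\,d\tilde\Pi(\theta),
\end{equation}
where we used \(1-\eta=\gamma+\eta\). On \(E\) we have \eqref{eq:det} and \(h(f)^2\ge T\|f\|_2^2/C\). By Tonelli's theorem and \eqref{eq:super},
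\begin{equation}\label{eq:twodet}
\E\big[N_\lambda^\gamma\,\II_E\big]\le e^{\eta D(C)}\int e^{-\frac{\gamma\eta T}{2C}\|\theta-\theta_0\|_2^2}\,d\tilde\Pi(\theta)
\le\exp\big\{\eta D(C)-\tfrac12D(C/r)\big\}.
\end{equation}
The last step is \eqref{eq:gauss} again: the maximum is at most zero, and the logarithm of the determinant is \(D(\eta/C)=D(C/r)\).

It remains to compare \(D(C)\) with \(D(C/r)\). If \(k\ge\ell\), then \(\sigma_k^2\le\sigma_j^2/r\) for \(j=\lfloor k/\ell\rfloor\), and each \(j\) arises from at most \(\ell\) values of \(k\). So these terms contribute at most \(\ell D(C/r)\) to \(D(C)\). Since \(1+x\le r(1+x/r)\), the terms with \(k<\ell\) contribute at most \(\ell\log r+D(C/r)\). Therefore
\[
D(C)\le2\ell\,D(C/r)+\ell\log r.
\]
As \(\eta\ell\le1/4\), the right side of \eqref{eq:twodet} is at most \(K=r^{1/4}\).
\end{proof}

\section{A lower bound for the marginal likelihood}\label{sec:lower}

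In this section the constants implied by \(\lesssim\) and \(\asymp\) do not depend on \(T\) or \(k\).

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
We first find \(\lambda_*=(\alpha_*,s_*)\) in the discrete version of \(\Lambda\), and thus also in the continuous one, such that
\begin{equation}\label{eq:oracle}
a\vee(\beta-\tfrac12)\le\alpha_*\lesssim1,\qquad s_*\asymp J^{\alpha_*-\beta}.
\end{equation}
In case 1 take \(\alpha_*=\alpha\). In cases 2 and 3 take \(\alpha_*=\lceil(a\vee\beta)\log T\rceil/\log T\), which lies in \(A'\) for large \(T\). In case 2 we then have \(1\le J^{\alpha_*-\beta}\le T^{1/\log T}=e\), so the fixed \(s\) serves as \(s_*\). In cases 1 and 3, the inequalities \(0<\beta\le\alpha_*+1/2\) give
\[
-\frac1{4+4\alpha_*}\le\frac{\alpha_*-\beta}{1+2\beta}\le\alpha_*,
\]
because the middle term decreases in \(\beta\). Thus \(J^{\alpha_*-\beta}\in S(\alpha_*)\). Rounding it down to \(s_*\in S'(\alpha_*)\) loses at most a factor two. This proves \eqref{eq:oracle}.

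Now let \(\lambda=\lambda_*\). As \(T=J^{1+2\beta}\), we have \(T\sigma_k^2\asymp(J/k)^{1+2\alpha_*}\). Bound the maximum in \eqref{eq:gauss} from below by the value at \(\theta_*=\sum_{k\le J}\theta_{0,k}\phi_k\). With \(f=\theta_*-\theta_0\) and \eqref{eq:det}, we get on \(E\)
\begin{equation}\label{eq:three}
\log m_{\lambda_*}\ge-\frac12D(C)-\frac12\sum_{k\le J}\frac{\theta_{0,k}^2}{\sigma_k^2}+\Big[M(f)-\frac12h(f)^2\Big].
\end{equation}
Since \(\alpha_*\) stays in a compact subset of \((0,\infty)\), we have, for a constant \(C'\),
\[
D(C)\le J\int_0^\infty\log\big(1+C'x^{-1-2\alpha_*}\big)\,dx\lesssim J.
\]
Since \(1+2\alpha_*\ge2\beta\),
\[
\sum_{k\le J}\frac{\theta_{0,k}^2}{\sigma_k^2}\lesssim T\sum_{k\le J}(k/J)^{2\beta}\theta_{0,k}^2\le R^2J.
\]
Finally, by \eqref{eq:super} for \(-f\) and Markov's inequality, \(M(f)\ge-J-\frac12h(f)^2\) with probability at least \(1-e^{-J}\). On \(E\) we have \(h(f)^2\le CT\sum_{k>J}\theta_{0,k}^2\le CR^2J\). When both hold, the bracket in \eqref{eq:three} is at least \(-(1+CR^2)J\), and so \(\log m_{\lambda_*}\ge-BJ\) for a constant \(B\).
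\end{proof}

\section{The equivalence of the two distances}\label{sec:equivalence}

In \cite{W}, Lemma~\ref{lem:E} is quoted from \cite[Theorem 4.1]{PSZ}. That theorem is stated for continuous drifts, whereas \(\theta_0\) may be unbounded if \(\beta\le1/2\). We therefore deduce the lemma from the case of zero drift, by the classical change of scale and time.

Let \(Y\) be a standard Brownian motion and \(L_u\) its local time on the circle. Almost surely \(L_u\) is continuous and \(\int_0^ug(Y_v)\,dv=\int_0^1g(y)L_u(y)\,dy\), for all \(u\ge0\) and all one-periodic Borel functions \(g\ge0\). The result we use is \cite[Theorem 4.1(i)]{PSZ} with zero drift (see also \cite{Bolthausen}):
\begin{equation}\label{eq:lln}
\sup_{0\le y\le1}\big|L_u(y)/u-1\big|\to0\quad\text{almost surely as }u\to\infty.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:E}]
Let \(w(x)=c\exp\{-2\int_0^x\theta_0\}\), with \(c\) chosen so that \(\int_0^1w=1\), and let \(F(x)=\int_0^xw\). As \(\theta_0\) has integral zero, \(w\) is one-periodic and \(F(x+1)=F(x)+1\). Moreover \(\kappa^{-1}\le w\le\kappa\) for \(\kappa=e^{2R}\), because \(\int_0^1|\theta_0|\le R\).

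The derivative \(F'=w\) is absolutely continuous, so It\^o's formula applies to \(F\) \cite[VI.1.5 and VI.1.6]{RY}. Since \(w'=-2\theta_0w\), it gives \(dF(X_t)=w(X_t)\,dW_t\). By the Dambis--Dubins--Schwarz theorem \cite[V.1.6]{RY} there is a Brownian motion \(Y\) with
\[
F(X_t)=F(X_0)+Y_{\tau_t},\qquad\tau_t=\int_0^tw(X_v)^2\,dv\in[\kappa^{-2}t,\kappa^2t].
\]
For \(f\in\mathring L^2(\TT)\), the function \(g(y)=f\big(F^{-1}(F(X_0)+y)\big)^2\) is one-periodic, and
\[
\int_0^Tf(X_t)^2w(X_t)^2\,dt=\int_0^{\tau_T}g(Y_v)\,dv=\int_0^1g\,L_{\tau_T},
\qquad\int_0^1g=\int_0^1f^2w.
\]
In particular \(h(f)<\infty\) almost surely, so \(M(f)\) is well defined. Let \(E\) be the event that \(u/2\le L_u(y)\le2u\) for all \(y\) and all \(u\ge\kappa^{-2}T\). Then \(\PP(E)\to1\) by \eqref{eq:lln}, and on \(E\) the last display gives the assertion with \(C=2\kappa^5\).
\end{proof}

\section{Discussion}

The reason that the MMLE need not be located can be seen in \eqref{eq:twodet}. A rough prior has a large effective dimension \(d\), and the fractional power costs a term of order \(\eta d\) in the exponent. But such a prior also spreads its mass, which gains a term of order \(\eta^{1/(1+2\alpha)}d\). For small \(\eta\) the gain exceeds the cost whenever \(\alpha>0\). The value \(\alpha=1/2\) plays no role, which answers the question in \cite{W} whether the condition \(\alpha\ge1/2+\delta\) can be relaxed. Our constants deteriorate as \(a\downarrow0\), and we make no claim for ranges of \(\alpha\) that extend to zero.

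The constants and the probability of \(E\) depend on \(\theta_0\) only through \(\beta\) and \(R\). Theorem~\ref{thm:main} therefore holds uniformly over Sobolev balls.

The argument relies on conjugacy through the identity \eqref{eq:power}. It does not replace the general theory of \cite{RS} for non-Gaussian priors, or for log-likelihoods that are not quadratic.

\end{document}
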